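# Each Public Event Costs a Logarithm: Nearly Tight Bounds under ETH for Approximate Ex-Ante Coordination with Independent Private Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Two teammates agree on a correlated plan and then play an extensive-form zero-sum game against an opponent. Their problem is solvable in polynomial time when they observe only public chance moves. It is approximable in quasi-polynomial time when each of them acts once on an independent private signal. We determine what happens when the two kinds of information are combined. We consider games of size $N$ in which the teammates do not see each other's moves, receive independent private signals, and observe $d$ public events that do not depend on those moves or signals.

First, for every fixed $d$, we compute an $\epsilon$-optimal team strategy in time $2^{\tilde O(\epsilon^{-2}\log^{d+2}N)}$, where $\tilde O$ hides only powers of $\log(1/\epsilon)$. The algorithm extends to all two-member teams, with an extra factor in the exponent that measures how dependent their observations are. Second, under the Exponential Time Hypothesis (ETH), the exponent is optimal up to powers of $\log\log N$, for every fixed $d$ and for constant or inverse-polylogarithmic $\epsilon$. Finally, when $d$ is unbounded, ETH forces time $2^{N^{\Omega(1/\log\log N)}}$ at constant accuracy, even if only one teammate has private information.

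## 1 Introduction

In an *adversarial team game*, two players with a common goal face a third. The teammates may draw a joint plan in secret before play, but cannot talk afterwards. Their optimal strategy is called a *team-maxmin equilibrium with coordination device* (TMECor). Computing it is NP-hard (Koller and Megiddo 1992; Celli and Gatti 2018), so a central question is which kinds of information make coordination difficult.

Farina, Celli, Gatti, and Sandholm (2020) gave an influential partial answer. They connected TMECor to extensive-form correlation and obtained a polynomial-time algorithm for *triangle-free* teams, which include teams that observe only public chance moves. Later algorithms are exponential in the amount of private information but only polynomial in the number of public histories. These results suggest that public information is free.

Private information need not be expensive either. The standard reductions for hardness of approximation give the teammates strongly correlated signals, such as a clause and one of its variables. If the signals are independent and each member makes one hidden move, the problem can be approximated in time $2^{O(\log^2 N)}$ (Aaronson, Impagliazzo, and Moshkovitz 2014).

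In this paper, we study teams that have both kinds of information. Think of two patrollers who each read their own sensors and who both hear a sequence of alarms. We call such games *uncoupled*. One might expect them to be no harder than their two ingredients. We show that, under ETH, each public event instead multiplies the exponent of the optimal running time by about $\log N$.

| Members with private signals | Public events | Running time |
|---|---|---|
| one | fixed $d\ge1$ | $2^{\log^{d+1}N}$ |
| both | fixed $d\ge0$ | $2^{\log^{d+2}N}$ |
| one or both | unbounded | at least $2^{N^{\Omega(1/\log\log N)}}$ |

*Table 1: Approximating a TMECor of an uncoupled game to constant accuracy. In the first two rows, upper and lower bounds match up to powers of $\log\log N$ in the exponent. Lower bounds assume ETH.*

We first rewrite the team's best-response problem in terms of a public timeline. Second, we show that between two public events each member can be restricted to a short list of policies, which gives the algorithm. Finally, we show that gradually revealed public randomness lets one member prove statements about a long string held by the other, although neither observes the other. This gives the lower bounds.

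## 2 Preliminaries: Extensive-Form Games

We consider finite perfect-recall games with team members T1 and T2, an opponent O, and chance. At a leaf $z$, the team receives $u(z)\in[-1,1]$ and O receives $-u(z)$. The product of the chance probabilities on the path to $z$ is $p_c(z)$. Logarithms are in base two, and upper bounds count arithmetic operations.

**Sequences and plans.** A *sequence* of a player is an information set together with one of its actions, or the empty sequence. We write $\sigma_i(z)$ for the last sequence of player $i$ above $z$. A *plan* $\pi_i$ picks an action at each information set of member $i$. We set $\pi_i[\sigma]=1$ if the plan plays all of $i$'s actions up to and including $\sigma$, and $\pi_i[\sigma]=0$ otherwise.

**Sequence-form strategies.** A randomized strategy of O is a vector $y$, where $y[\sigma]$ is the probability that O plays all actions up to and including $\sigma$. The expected utility of a profile $\pi=(\pi_1,\pi_2)$ is

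$$u(\pi,y)=\sum_z u(z)\,p_c(z)\,y[\sigma_O(z)]\,\pi_1[\sigma_1(z)]\,\pi_2[\sigma_2(z)].$$

**ETH.** We use the hypothesis in the following form: 3SAT with $m$ clauses has no deterministic $2^{o(m)}$-time algorithm (Impagliazzo, Paturi, and Zane 2001).

## 3 TMECor and Prior Work

The *value* of the game is $\max_\mu\min_y u(\mu,y)$, where $\mu$ ranges over distributions on profiles. A pair $(\mu,y)$ is an *$\epsilon$-TMECor* if

$$\max_\pi u(\pi,y)-\min_{y'}u(\mu,y')\le\epsilon .$$

As in the column-generation method of Farina et al. (2020), we call the maximization of $u(\pi,y)$ for a fixed $y$ the *pricing problem*.

**Prior algorithms.** Farina et al. (2020) solve the pricing problem by an integer program over the polytope of von Stengel and Forges (2008). Its linear relaxation is exact in triangle-free games (Farina and Sandholm 2020). Tree decompositions and team belief DAGs solve timeable games exactly, in time exponential in the number of private states (Zhang and Sandholm 2022; Zhang, Farina, and Sandholm 2023; Carminati et al. 2026). Uncoupled games are a tree-form relative of the transition-independent control problems of Becker et al. (2004).

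**Free games.** An uncoupled game with no opponent, no public event, and one move per member is a *free game*. Aaronson, Impagliazzo, and Moshkovitz (2014) approximate its value in time $2^{O(\epsilon^{-2}\log^2N)}$ and show that this is nearly optimal for constant $\epsilon$ under ETH; see also Brandão and Harrow (2013). Golowich (2026) proves a tight lower bound for free games, and Bernasconi et al. (2026) study subsampling with many players. Our contribution concerns $d\ge1$. There we know of no earlier quasi-polynomial algorithm, and of no constant-accuracy lower bound beyond the one inherited from free games.

**Techniques we build on.** The algorithm uses sparse approximation of convex combinations (Maurey's argument; Althöfer 1994), nested as in Kearns, Mansour, and Ng (2002). It telescopes over scales as in Carl (1997) and Giles (2008). The lower bound uses a sum-check protocol (Lund et al. 1992) in which a second prover supplies the final evaluation, as in Babai, Fortnow, and Lund (1991). The closest precedent for our hierarchy is the trade-off between rounds and communication in online Merlin–Arthur protocols for the index function (Chakrabarti et al. 2015).

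## 4 A Formulation of Pricing Based on Public Timelines

We describe each member's view of the game by a separate tree, and synchronize the two trees at the public events.

**Definition 1.** A *$d$-event timeline* of a game consists of the following.

1. A rooted *public tree* $H$ whose leaves all have depth $d$. We denote its set of leaves by $W$.
2. For each member $i$, a finite *local tree* $T_i$ whose nodes are labelled by nodes of $H$. The root is labelled by the root of $H$, and the leaves are labelled by elements of $W$. There are three kinds of internal nodes.
   - *Decision nodes* are the information sets of $i$, with the same actions and parent sequences. Their children keep their label.
   - *Signal nodes* carry a positive probability distribution on their children, which keep their label.
   - A *public node* $e$ with label $h\notin W$ has one child $e\cdot h'$, labelled $h'$, for each child $h'$ of $h$.
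3. A map from each leaf $z$ of the game to a pair $(z_1,z_2)$ of leaves of $T_1$ and $T_2$. The two leaves have the same label, and the last sequence above $z_i$ is $\sigma_i(z)$.

The timeline is part of the input. The *size* $N$ is the total number of nodes of the game tree and the two local trees.

Let $q_i(z_i)$ be the product of the signal probabilities above $z_i$. These probabilities describe a model in which the members' signals are independent. The next definition measures how far the game is from that model.

**Definition 2.** For an opponent strategy $y$ and $w\in W$, let

$$\lambda_y(w)=\max_{z_1,z_2\text{ labelled }w}\ \frac{\sum_{z\mapsto(z_1,z_2)}p_c(z)\,y[\sigma_O(z)]}{q_1(z_1)\,q_2(z_2)},\qquad \Lambda_y=\sum_{w\in W}\lambda_y(w).$$

The *coupling* is $\Lambda=\max_y\Lambda_y$. A game with its timeline is *uncoupled* if $\Lambda=1$.

Suppose that each member's signals are drawn independently as its local tree prescribes, and that the public events do not depend on the members' signals or moves. Then $\lambda_y(w)$ is the probability of $w$, so $\Lambda=1$. The public events may be moves of chance or of O, and payoffs may depend on the whole history in any way.

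Larger coupling allows visible actions and correlated cards. In Leduc poker with a fixed cap on raises, take the board card as the only public event. Treat a member's own card and the bets of the other two players as uniform signals. Then $\Lambda$ stays bounded as the number of ranks grows. Every game has a timeline with $d=0$, although its coupling may be large.

Given a plan $\pi_i$ and $w\in W$, walk down $T_i$ by following $\pi_i$ at decision nodes, sampling at signal nodes, and following $w$ at public nodes. Let $\nu_{i,w}$ be the distribution of the leaf reached. Proofs of the results below are given in the appendix.

**Proposition 1.** For every $y$, we have $\Lambda_y\ge1$. Moreover, one can compute in polynomial time a distribution $P$ on $W$ and a function $U$ with $|U|\le1$ such that $u(\pi,y)=\Lambda_yF(\pi)$ for all $\pi$, where

$$F(\pi)=\sum_{w\in W}P(w)\sum_{z_1,z_2}\nu_{1,w}(z_1)\,\nu_{2,w}(z_2)\,U(z_1,z_2).$$

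## 5 Computing TMECor from Short Lists of Stage Policies

The nodes of $T_i$ labelled $h$ form *stage $h$*. A *stage policy* picks an action at each decision node of one stage, so a plan consists of one stage policy for each $h$. A stage can have exponentially many policies. Our structural result is that few of them are needed.

**Proposition 2.** Fix $d$ and let $\alpha\in(0,1)$. There is

$$K=O_d\!\left(\alpha^{-2}\log^{3d+3}(2/\alpha)\,\log^{d+2}N\right)$$

with the following property. In time $2^{O(K)}$ one can construct, for each member and each $h\in H$, a list of at most $2^K$ stage policies. Some profile assembled from these lists maximizes $F$ up to an additive error $\alpha$.

The reason is that a member who is choosing a stage policy needs to know only its expected continuation value at each of at most $N$ nodes. About $\log N$ sampled outcomes of the next public event estimate all these values at once. Each sampled outcome needs a description of the same kind for the following stage, so the description length grows by a factor $\log N$ per event.

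The lists cannot be searched jointly, since $H$ may have polynomially many nodes. However, once both members' policies are fixed at $h$ and its ancestors, the subtrees below $h$ can be optimized separately. This gives an approximate pricing algorithm, and hence the following theorem.

**Theorem 1.** Fix $d\ge0$. Given $\epsilon\in(0,1)$ and a game with a $d$-event timeline of size $N$ and coupling $\Lambda$, a deterministic algorithm finds an $\epsilon$-TMECor in time

$$2^{\,O_d\left((\Lambda/\epsilon)^2\,\log^{3d+3}(2\Lambda/\epsilon)\,\log^{d+2}N\right)}.$$

The team's strategy is a mixture of $O(N^3/\epsilon^2)$ pure profiles.

## 6 Matching Lower Bounds

We now show that every one of these factors of $\log N$ is needed, as is the factor $\epsilon^{-2}$. In all games of this section, O never moves. The value is then the utility of the best profile, and an $\epsilon$-TMECor determines it to within $\epsilon$.

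**Theorem 2.** Assume ETH and fix $d\ge0$. The following hold for uncoupled games with $d$ public events.

(a) For every $\delta\in(0,1)$ there is $c$ such that value $1$ cannot be distinguished from value at most $\delta$ in time $2^{\log^{d+2}N/(\log\log N)^c}$.

(b) For every rational $a>0$ there is $c$ such that the value cannot be approximated to within $\epsilon=\log^{-a}N$ in time $2^{\epsilon^{-2}\log^{d+2}N/(\log\log N)^c}$.

The hierarchy persists, shifted by one level, when only one member is privately informed.

**Corollary 1.** Suppose that $T_2$ has no signal nodes. For every fixed $d\ge1$, Theorems 1 and 2 hold with $\log^{d+1}N$ in place of $\log^{d+2}N$.

**Theorem 3.** Fix $\delta\in(0,1)$. Consider distinguishing value $1$ from value at most $\delta$ in uncoupled games where $T_2$ has no signal nodes and $d$ is unrestricted. Then 3SAT with $m$ clauses reduces to this problem in time $m^{O(\log\log m)}$. Under ETH, there is $c>0$ such that the problem cannot be solved in time $2^{N^{c/\log\log N}}$.

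In the games behind Theorem 3, making T1's signals public would give a triangle-free game. Announcing all public events before the first move would give separate games with $d=0$. The difficulty therefore lies in the *timing* of public information relative to private decisions.

These games are also two-player games with common payoffs, in which an optimal profile is a Nash equilibrium. So the same lower bounds apply to approximating the best payoff of an extensive-form correlated equilibrium.

### 6.1 The Starting Problem

A *label cover* instance $\Psi$ consists of a bipartite graph, alphabets $A$ and $B$, and a map $\rho_e:A\to B$ for each edge $e=(x,v)$. A labelling satisfies $e$ if $\rho_e$ sends the label of $x$ to the label of $v$. We write $\mathrm{val}(\Psi)$ for the largest fraction of edges that a labelling can satisfy. We use the following result.

**PCP theorem** (Bafna, Minzer, Vyas, and Yun 2025). For every $\beta>0$ there are a constant $C$ and a polynomial-time reduction from 3SAT formulas of size $m$ to label cover instances with at most $m\log^Cm$ edges and alphabets of size at most $C$. Satisfiable formulas give $\mathrm{val}(\Psi)=1$, and unsatisfiable formulas give $\mathrm{val}(\Psi)\le\beta$.

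### 6.2 The Game

Fix $\delta\in(0,1)$ and put $\ell=\lceil6/\delta^2\rceil$. Let $\Psi$ have $n$ edges. Choose integers $d\ge0$, $g\ge2$, and $R\ge1$ with

$$Rg\le n\le Rg^{d+2}.\tag{1}$$

Let $\mathbb F$ be the smallest field of characteristic two with at least $\max\{|B|,\ell^2(d+1)g\}$ elements. Regard $B$ as a subset of $\mathbb F$, and fix a set $S\subseteq\mathbb F$ of size $g$.

Give each right vertex as many *slots* as its degree, so that there are $n$ slots. Assign the slots distinct addresses

$$(k,p,s_0,\dots,s_d)\in[R]\times[g]\times S^{d+1}.$$

We call $(k,p)$ the *class* of the slot. By (1), we can do this so that all classes are nonempty and their sizes differ by at most one.

Let $e=(x,v)$ be a uniformly random edge, and let $j$ be a uniformly random slot of $v$. Then $j$ is uniform among all slots. Write $(k,p,s_0,\dots,s_d)$ for its address. The game $\Gamma(\Psi)$ proceeds as follows, with each member's moves hidden from the other.

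1. T1 privately learns $x$ and picks a label $\xi\in A$. It then privately learns $e$ and $j$. Its initial *claim* is $c_0=\rho_e(\xi)$.
2. For $t=0,\dots,d$, T1 picks a polynomial $Q_t\in\mathbb F[X]$ of degree less than $g$ with $Q_t(s_t)=c_t$. Chance then draws $r_t\in\mathbb F$ uniformly, and the claim becomes $c_{t+1}=Q_t(r_t)$. The values $r_0,\dots,r_{d-1}$ are public. Only T2 sees $r_d$.
3. T2 privately learns two more independent signals. One is a uniform additive character $\chi:\mathbb F\to\{\pm1\}$. The other is a vector $\zeta\in\{\pm1\}^R$ of four-wise independent uniform signs, drawn from a standard sample space of size polynomial in $R$. T2 then picks $b\in\{\pm1\}^g$.
4. The team receives $\chi(c_{d+1})\,\zeta_k\,b_p$.

In the intended play, T2's plan encodes a labelling of all slots, and T1 proves that its claim agrees with that labelling. Each public event lets the encoded string grow by a factor $g$, while adding only $O(g\log|\mathbb F|)$ to $\log N$. The signs $\zeta$ superpose $R$ such strings, at the price of shrinking the value by about $\sqrt R$.

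**Proposition 3.** The game $\Gamma(\Psi)$ is uncoupled, has $d$ public events, and can be built in time polynomial in its size $N$. For fixed $\delta$ and fixed alphabets,

$$g\le\log N=O\big(\log n+(d+1)\,g\log((d+1)g)\big).$$

If $\mathrm{val}(\Psi)=1$, the value of the game is at least $1/\sqrt{3R}$, and it equals $1$ when $R=1$. If $\mathrm{val}(\Psi)\le\ell^{-2}$, the value is at most $\delta/\sqrt R$.

## 7 Conclusions

We studied ex-ante coordination between two teammates who combine independent private signals with public events. For a fixed number $d$ of events, and constant or inverse-polylogarithmic accuracy, the optimal exponent under ETH is $\epsilon^{-2}\log^{d+2}N$ up to powers of $\log\log N$. With unboundedly many events, ETH rules out quasi-polynomial approximation.

Two questions remain open. We do not know whether the problem with unbounded $d$ is NP-hard at constant accuracy, since our reduction is slightly superpolynomial. We also do not know whether the quadratic dependence on $\Lambda$ is necessary.

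## Broader Impact

Methods for computing collusive strategies can serve both colluders and those who defend against them, and our algorithm returns a strategy for each side. Our lower bounds concern worst-case games. They should not be read as evidence that a particular game, such as poker, is safe from collusion.

## A Theoretical Details

### A.1 The Pricing Formulation

*Proof of Proposition 1.* Write $\pi_i[z_i]$ for the indicator that $\pi_i$ plays all actions above $z_i$. For leaves labelled $w$, we have $\nu_{i,w}(z_i)=q_i(z_i)\pi_i[z_i]$. For a pair of such leaves, define

$$M(z_1,z_2)=\sum_{z\mapsto(z_1,z_2)}u(z)\,p_c(z)\,y[\sigma_O(z)].$$

By Definition 2, $|M|\le\lambda_y(w)q_1q_2$. Set $U=M/(\lambda_y(w)q_1q_2)$, with $U=0$ when $\lambda_y(w)=0$. Grouping the leaves of the game by their images gives

$$u(\pi,y)=\sum_w\lambda_y(w)\sum_{z_1,z_2}\nu_{1,w}(z_1)\,\nu_{2,w}(z_2)\,U(z_1,z_2).$$

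Applied to the constant payoff $1$, this identity shows that $1\le\Lambda_y$. Taking $P(w)=\lambda_y(w)/\Lambda_y$ completes the proof. ∎

### A.2 Short Lists of Stage Policies

We construct the lists for T1; the construction for T2 is symmetric. Let $P(h'\mid h)$ be the transition probabilities that $P$ induces on $H$, chosen arbitrarily at nodes of probability zero. All norms in this subsection are maximum norms.

The *exits* $E(h)$ of stage $h$ are the public nodes of $T_1$ labelled $h$, or the leaves labelled $h$ if $h\in W$. A function $f$ on $E(h)$ extends to a function $\bar f$ on the whole stage by backward induction, with maxima at decision nodes and expectations at signal nodes. Both operations are nonexpansive, so

$$\|\bar f-\bar f'\|\le\|f-f'\|.\tag{2}$$

The *greedy policy* of $f$ picks a maximizing action at each decision node, with a fixed rule for ties.

Given a plan $\pi_2$, define a function $V$ on all of $T_1$. At a leaf labelled $w$, let

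$$V(z_1)=\sum_{z_2}\nu_{2,w}(z_2)\,U(z_1,z_2).$$

At a public node $e$ labelled $h$, let $V(e)=\sum_{h'}P(h'\mid h)V(e\cdot h')$. At the remaining nodes, use backward induction. Then $|V|\le1$, and the value of $V$ at the root is $\max_{\pi_1}F(\pi_1,\pi_2)$.

Fix an integer $J\ge1$, and define

$$\tau=\big\lceil18(d+1)^2(J+1)^2\ln(3N)\big\rceil,\qquad D_r=\big(3(J+1)\tau\big)^{r+1}\log N\quad(r\ge-1).$$

**Lemma 1.** Let $h$ have depth $d-r$, and let $0\le k\le J$. There is an explicit family $\mathcal G_k(h)$ of at most $2^{D_r4^k}$ functions on $E(h)$, independent of $\pi_2$, with the following property. For every $\pi_2$, some $f\in\mathcal G_k(h)$ satisfies $\|f-V|_{E(h)}\|\le(r+1)2^{-k}$.

*Proof.* We use induction on $r$. On $E(h)$, the function $V$ is a convex combination $\mathbb E_a\phi_a$ of at most $N$ functions. For each index $a$ and each $0\le l\le J$, we first define a family $\mathcal A_l(a)$ of candidates for $\phi_a$.

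- If $r=0$, the indices are the leaves $z_2$ labelled $h$, and $\phi_{z_2}=U(\cdot,z_2)$. Let $\mathcal A_l(z_2)=\{\phi_{z_2}\}$.
- If $r\ge1$, the indices are the children $h'$ of $h$, and $\phi_{h'}(e)=V(e\cdot h')$. Let $\mathcal A_l(h')$ consist of the functions $e\mapsto\bar f(e\cdot h')$ with $f\in\mathcal G_l(h')$.

In both cases, $\mathcal A_l(a)$ is independent of $\pi_2$ and has at most $2^{D_{r-1}4^l}$ elements. It contains some $\phi_{a,l}$ with $\|\phi_{a,l}-\phi_a\|\le r2^{-l}$. For $r\ge1$, this follows from the inductive hypothesis and (2). Put $\phi_{a,-1}=0$ and $\mathcal A_{-1}(a)=\{0\}$.

Let $t_l=\tau4^{k-l}$. Define $\mathcal G_k(h)$ as the family of all functions

$$\sum_{l=0}^{k}\frac1{t_l}\sum_{s=1}^{t_l}\big(\psi_{l,s}-\psi'_{l,s}\big),$$

where for each $(l,s)$ there is an index $a$ with $\psi_{l,s}\in\mathcal A_l(a)$ and $\psi'_{l,s}\in\mathcal A_{l-1}(a)$.

*Size.* Since $D_{r-1}\ge\log N$, each term at level $l$ can be chosen in at most $2^{3D_{r-1}4^l}$ ways. Hence

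$$\log|\mathcal G_k(h)|\le\sum_{l=0}^k3D_{r-1}4^l\,t_l\le3(J+1)\tau D_{r-1}4^k=D_r4^k.$$

*Accuracy.* Let $\Delta_{a,l}=\phi_{a,l}-\phi_{a,l-1}$. Its norm is at most $1+r$ for $l=0$, and at most $3r2^{-l}$ for $l\ge1$. Thus $\|\Delta_{a,l}\|\le3(d+1)2^{-l}$ in all cases. By telescoping,

$$\Big\|V|_{E(h)}-\sum_{l=0}^k\mathbb E_a\Delta_{a,l}\Big\|\le r2^{-k}.$$

For each $l$, draw $t_l$ independent indices $a$ and average the corresponding functions $\Delta_{a,l}$. By Hoeffding's inequality, the probability that this average differs from its mean by more than $2^{-k}/(J+1)$ at a given exit is at most

$$2\exp\left(-\frac{t_l\,4^{l-k}}{18(d+1)^2(J+1)^2}\right)\le\frac2{3N}.$$

There are at most $N$ exits, so for each $l$ some draw is accurate at all of them. The sum of these $k+1$ averages belongs to $\mathcal G_k(h)$, and its distance from $V|_{E(h)}$ is at most $r2^{-k}+2^{-k}$. ∎

*Proof of Proposition 2.* Take $J=\lceil\log(4(d+1)^2/\alpha)\rceil$ and $K=D_d4^J$. This $K$ has the stated order. The list at $h$ consists of the greedy policies of the functions in $\mathcal G_J(h)$. Enumerating the families from the leaves of $H$ upwards takes time $2^{O(K)}$.

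Fix any plan $\pi_2$, and put $\eta=(d+1)2^{-J}$. For each $h$, choose $f_h\in\mathcal G_J(h)$ within $\eta$ of $V|_{E(h)}$. Let $\pi_1$ be the plan formed by their greedy policies.

Consider the walk down $T_1$ that follows $\pi_1$, samples signals, and samples public events from $P$. The expectation of $V$ at its final leaf is $F(\pi_1,\pi_2)$. If the walk enters stage $h$ at a node $v$, then by (2),

$$\mathbb E[V(\text{exit})]\ \ge\ \mathbb E[f_h(\text{exit})]-\eta\ =\ \bar f_h(v)-\eta\ \ge\ V(v)-2\eta .$$

Passing through a public node preserves the expectation of $V$. Summing over the $d+1$ stages gives

$$F(\pi_1,\pi_2)\ge\max_{\pi_1'}F(\pi_1',\pi_2)-2(d+1)\eta\ge\max_{\pi_1'}F(\pi_1',\pi_2)-\alpha/2.$$

So every plan of T2 has an $\alpha/2$-best response assembled from T1's lists, and the same holds with the roles exchanged. Start from an optimal profile and replace T1's plan by such a response. Then replace T2's plan by such a response to T1's new plan. The total loss is at most $\alpha$. ∎

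*Proof of Theorem 1.* We first solve the pricing problem for a given $y$ to within $\epsilon/2$. Apply Propositions 1 and 2 with $\alpha=\epsilon/(2\Lambda_y)$.

The term of $F$ that belongs to $w$ depends only on the stage policies along the path to $w$. Define $\mathrm{Best}(h)$ recursively, given both members' policies at the proper ancestors of $h$. It tries every pair of listed policies at $h$ and keeps the best result. For $h\in W$, the result of a pair is the term of $F$ that belongs to $h$. Otherwise it is the sum of $\mathrm{Best}(h')$ over the children $h'$ of $h$.

At the root, this procedure returns the best profile assembled from the lists. Each node of $H$ is examined for at most $2^{2(d+1)K}$ combinations of policies. So pricing takes time $2^{O_d(K)}$, and its error is at most $\Lambda_y\alpha=\epsilon/2$.

Now let O run counterfactual regret minimization for $T=\lceil16N^3/\epsilon^2\rceil$ rounds. In round $t$, the team answers O's strategy $y^t$ with the profile $\pi^t$ returned by pricing. For payoffs in $[-1,1]$, O's average regret is at most $2N^{3/2}/\sqrt T\le\epsilon/2$ (Zinkevich et al. 2007). Let $\mu$ be the uniform mixture of the $\pi^t$, and let $\bar y$ be the average of the $y^t$. Then

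$$\min_yu(\mu,y)\ge\frac1T\sum_tu(\pi^t,y^t)-\frac\epsilon2\ge\frac1T\sum_t\max_\pi u(\pi,y^t)-\epsilon\ge\max_\pi u(\pi,\bar y)-\epsilon.$$

Thus $(\mu,\bar y)$ is an $\epsilon$-TMECor. The factor $T$ is absorbed in the stated running time. ∎

### A.3 Analysis of the Reduction

Write $\mathbf r=(r_0,\dots,r_d)$. A plan of T1 determines its final claim $c(e,j,\mathbf r)$. A *table* $f$ assigns a function $f_{kp}:\mathbb F^{d+1}\to\mathbb F$ to each class $(k,p)$. The next lemma holds for arbitrary tables, which is why the game needs no low-degree test.

**Lemma 2.** Suppose that $\mathrm{val}(\Psi)\le\ell^{-2}$. For every plan of T1 and every table $f$,

$$\Pr_{e,j,\mathbf r}\big[c(e,j,\mathbf r)=f_{\mathrm{class}(j)}(\mathbf r)\big]\le3/\ell .$$

*Proof.* An *opening* of a slot $j$ consists of an initial claim $c_0\in B$ and a rule that picks each $Q_t$ legally as a function of $r_0,\dots,r_{t-1}$. It *succeeds* on $\mathbf r$ if its final claim is $f_{\mathrm{class}(j)}(\mathbf r)$.

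Run two openings of $j$ with different initial claims on the same $\mathbf r$. If their claims differ at step $t$, then their polynomials differ at $s_t$. These polynomials are fixed before $r_t$ is drawn, so they agree at $r_t$ with probability less than $g/|\mathbb F|$. The final claims therefore coincide with probability at most $(d+1)g/|\mathbb F|\le\ell^{-2}$. In particular, both openings succeed with probability at most $\ell^{-2}$.

Let $L_j\subseteq B$ be the set of initial claims for which some opening of $j$ succeeds with probability greater than $2/\ell$. Suppose that $L_j$ has at least $\ell$ elements, and take one such opening for each of $\ell$ of them. By inclusion–exclusion, the probability that at least one succeeds would exceed

$$\ell\cdot\frac2\ell-\binom\ell2\ell^{-2}>1.$$

Hence $|L_j|<\ell$.

T1 picks its label $\xi(x)$ knowing only $x$, so the plan labels the left vertices. Label each right vertex $v$ by choosing a uniform slot $j$ of $v$ and then a uniform element of $L_j$, or any label if $L_j$ is empty. The expected fraction of satisfied edges is at least

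$$\frac1\ell\Pr_{e,j}\big[\rho_e(\xi(x))\in L_j\big].$$

Since $\mathrm{val}(\Psi)\le\ell^{-2}$, this probability is at most $1/\ell$.

For fixed $(e,j)$, the plan is an opening of $j$ with initial claim $\rho_e(\xi(x))$. If that claim lies outside $L_j$, the opening succeeds with probability at most $2/\ell$. Adding the two bounds proves the lemma. ∎

*Proof of Proposition 3.*

*Timeline and size.* The public tree records $r_0,\dots,r_{d-1}$, and each local tree records its member's observations and moves in order. Each pair of local leaves with a common label corresponds to exactly one leaf $z$ of the game, and $p_c(z)=|\mathbb F|^{-d}q_1(z_1)q_2(z_2)$. Thus $\lambda_y(w)=|\mathbb F|^{-d}$ for each of the $|\mathbb F|^d$ labels $w$, and $\Lambda=1$.

The number of leaves is at least $2^g$ and at most

$$n^2\,|A|\cdot|\mathbb F|^{(g+1)(d+1)+1}\cdot\mathrm{poly}(R)\cdot2^g.$$

Since $R\le n$ and $|\mathbb F|=O((d+1)g)$, the bounds on $\log N$ follow. All three trees can be written down directly from the rules.

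*The value of a plan.* Fix a plan of T1. Let $\omega_{kp}$ be the probability that $j$ has class $(k,p)$. Because $j$ is uniform and the classes are balanced, (1) gives

$$\omega_{kp}\le\frac1{Rg}+\frac1n\le\frac2{Rg}.$$

Define

$$\theta_{kp}(\mathbf r,\chi)=\mathbb E_{e,j}\big[\chi(c(e,j,\mathbf r))\ \big|\ \mathrm{class}(j)=(k,p)\big].$$

T2 observes $(\mathbf r,\chi,\zeta)$, which is independent of $(e,j)$, and it may choose each sign $b_p$ separately. Its best response therefore earns

$$\Phi=\sum_{p=1}^g\ \mathbb E_{\mathbf r,\chi,\zeta}\,\Big|\sum_{k=1}^R\omega_{kp}\,\theta_{kp}(\mathbf r,\chi)\,\zeta_k\Big|.\tag{3}$$

For $X=\sum_ka_k\zeta_k$, four-wise independence gives $\mathbb EX^2=\|a\|_2^2$ and $\mathbb EX^4\le3\|a\|_2^4$. Hölder's inequality gives $\mathbb EX^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}$. It follows that

$$\|a\|_2/\sqrt3\ \le\ \mathbb E|X|\ \le\ \|a\|_2.\tag{4}$$

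*Satisfiable instances.* Take a labelling that satisfies every edge, and give each slot the label of its vertex. For each class, interpolate a polynomial $G_{kp}$ in $d+1$ variables, of degree less than $g$ in each. Its value at $(s_0,\dots,s_d)\in S^{d+1}$ is the label of the slot with address $(k,p,s_0,\dots,s_d)$, or zero if there is no such slot.

T1 picks the label of $x$, so that $c_0=G_{kp}(s_0,\dots,s_d)$. It then plays

$$Q_t(X)=G_{kp}(r_0,\dots,r_{t-1},X,s_{t+1},\dots,s_d).$$

By induction on $t$, these moves are legal, and the final claim is $G_{kp}(\mathbf r)$. This claim is the same throughout the class, so $|\theta_{kp}|=1$. By (3), (4), and the Cauchy–Schwarz inequality,

$$\Phi\ge\frac1{\sqrt3}\sum_p\Big(\sum_k\omega_{kp}^2\Big)^{1/2}\ge\frac1{\sqrt{3R}}\sum_{p,k}\omega_{kp}=\frac1{\sqrt{3R}}.$$

When $R=1$, (3) gives $\Phi=\sum_p\omega_{1p}=1$.

*Instances of small value.* Take any plan of T1. Let $f_{kp}(\mathbf r)$ be a most likely final claim given $\mathbf r$ and the class $(k,p)$. By orthogonality of characters,

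$$\mathbb E_\chi\,\theta_{kp}^2=\sum_{\gamma\in\mathbb F}\Pr[c=\gamma\mid\mathbf r,k,p]^2\le\Pr[c=f_{kp}(\mathbf r)\mid\mathbf r,k,p].$$

Lemma 2 then gives $\sum_{k,p}\omega_{kp}\,\mathbb E_{\mathbf r,\chi}\theta_{kp}^2\le3/\ell$. Applying (4), Jensen's inequality, and the Cauchy–Schwarz inequality to (3), we obtain

$$\Phi\le\sum_p\Big(\sum_k\omega_{kp}^2\,\mathbb E\theta_{kp}^2\Big)^{1/2}\le\Big(g\sum_{k,p}\omega_{kp}^2\,\mathbb E\theta_{kp}^2\Big)^{1/2}\le\Big(g\cdot\frac2{Rg}\cdot\frac3\ell\Big)^{1/2}\le\frac\delta{\sqrt R}.$$

This holds for every plan of T1, so it bounds the value. ∎

### A.4 Choosing the Parameters

In each proof below, we start from a formula with $m$ clauses and apply the PCP theorem with $\beta=\ell^{-2}$. Taking disjoint copies of the instance if necessary, we may assume that $m\le n\le m\log^{O(1)}m$.

*Proof of Theorem 2.* For (a), take $R=1$ and $g=\lceil n^{1/(d+2)}\rceil$. Condition (1) holds. By Proposition 3, the value is $1$ if the formula is satisfiable and at most $\delta$ otherwise. Also $g\le\log N=O(g\log g)$, so

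$$\log^{d+2}N\le m\log^{O(1)}m,\qquad\log\log N=\Omega(\log m).$$

Since $d+2\ge2$, the game is built in time $2^{o(m)}$. For large enough $c$, an algorithm with the stated running time would then decide the formula in time $2^{o(m)}$, contradicting ETH.

For (b), take $\delta=1/4$ and $R=\lfloor g^{2a}/40\rfloor$, where $g$ is the least positive integer for which $Rg^{d+2}\ge n$. Then $g=\Theta(n^{1/(d+2+2a)})$, and (1) holds for large $n$. The values in the two cases differ by at least

$$\Big(\frac1{\sqrt3}-\frac14\Big)\frac1{\sqrt R}>2g^{-a}\ge2\log^{-a}N=2\epsilon.$$

An approximation to within $\epsilon$ therefore decides the formula. Again $g\le\log N=O(g\log g)$, so

$$\epsilon^{-2}\log^{d+2}N=\log^{d+2+2a}N\le m\log^{O(1)}m.$$

We conclude as in (a). ∎

*Proof of Corollary 1.* For the lower bounds, build $\Gamma(\Psi)$ with $d-1$ public events and announce $(r_d,\chi,\zeta)$, the private signals of T2, as one further public event. Here $r_d$ denotes the last field element drawn. T1 makes no move after this event, so the value is unchanged. The game remains uncoupled, $T_2$ has no signal nodes, and $\log N$ changes by at most a constant factor. The proof of Theorem 2 now applies with exponent $(d-1)+2=d+1$.

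For the upper bound, each $\nu_{2,w}$ is a point mass. In the base case of Lemma 1, we may therefore let $\mathcal G_k(w)$ consist of the at most $N$ functions $U(\cdot,z_2)$. The induction then starts from $D_0=\log N$, which removes one factor $\log N$ from $K$.

We use lists only for T1. Given its earlier policies, T2 enters each stage at a single node, and its policy matters only through the path it takes from that node to an exit. The procedure $\mathrm{Best}$ can try all of these paths, of which there are at most $N$. The rest of the proof of Theorem 1 is unchanged. ∎

*Proof of Theorem 3.* Take $R=1$, $g=2$, and $d=\lceil\log n\rceil$, and make T2's signals public as in the preceding proof. By Proposition 3, the value is $1$ or at most $\delta$ according to whether the formula is satisfiable. Moreover, $\log N\le C'\log m\log\log m$ for a constant $C'\ge1$. This is the claimed reduction.

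The function $x/\log x$ is eventually increasing, so $\log N/\log\log N\le C'\log m$ for large $m$. With $c=1/(2C')$, we get $N^{c/\log\log N}\le\sqrt m$. An algorithm with running time $2^{N^{c/\log\log N}}$ would thus decide 3SAT in time $2^{o(m)}$, contradicting ETH. ∎
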